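# Knowing equally much: conditional entropies determine a state up to reversible conditional mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi entropies of a state fix its nonzero spectrum, so two states that no entropy tells apart are reversibly interconvertible. We ask what becomes of this statement when the observer holds quantum side information. We use the two postulates for conditional entropy of Gour, Wilde, Brandsen, and Geng. We prove that two finite-dimensional bipartite states have the same value of every conditional entropy if and only if each conditionally majorizes the other. This holds if and only if they share an explicit list of moments indexed by non-crossing partitions. No assumption on ranks is needed. As a consequence, neither catalysts nor many copies help in exact reversible conversion. Almost every state is determined by its conditional entropies up to local unitaries, among states of the same systems. At the other extreme, we identify the states that amount to classical noise together with a maximally entangled state. On states that encode connected graphs with given numbers of vertices and edges, conditional entropies distinguish exactly what colour refinement does.

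## 1 Introduction

Suppose that Alice holds a uniformly random bit, together with one half of an EPR pair whose other half belongs to Bob. Gour, Wilde, Brandsen, and Geng [1] showed that Bob then knows exactly as much about her system as he would if it were in a pure state. This does not depend on a choice of formula. It holds for every additive function that respects conditional majorization, which is their definition of a conditional entropy.

The example has no counterpart without side information, where the entropies of a state determine it up to an isometry. Here two states with different ranks and different amounts of entanglement are indistinguishable to all conditional entropies. This raises a question: *when do two bipartite states have the same conditional entropy, whichever definition is used?* In other words, what plays the role of the spectrum in the presence of quantum side information?

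For classical states the relevant structure is known. A standard form for conditional majorization was found in [2], and all conditional entropies were characterized in [3]. For quantum states, a three-parameter family containing the Petz and sandwiched conditional entropies was constructed in [4]. Approximate asymptotic conversion is governed by the von Neumann conditional entropy alone [5]. These results do not describe the equivalence classes of quantum conditional majorization, or say whether entropies separate them.

The closest earlier question is that of Galke, van Luijk, and Wilming [6], who asked whether Rényi divergences determine a *pair* of states up to interconversion by channels. They proved this classically. They also observed that the customary quantum divergences fail, because they cannot detect transposition. Divergences built from iterated geometric means and from data on a circle, and their behavior under transposition, are studied in the recent work [7].

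Our question does not reduce to the one about pairs. Even classically, the equivalence class of the pair $(\rho_{AB},\mathbf u_A\otimes\rho_B)$ does not determine the conditional entropies of $\rho_{AB}$ (Section 2.2). In the quantum case, the answer involves partial traces nested to unbounded depth.

### 1.1 Summary of results

Theorem 1 states that equality of all conditional entropies, equality of certain *conditional moments*, and exact single-copy interconvertibility are the same condition. It also shows that the no-signaling requirement of [1] can be dropped for reversible conversions without changing the answer. Five corollaries describe the resulting equivalence classes.

The proof needs a large supply of conditional entropies, which Theorem 2 provides. They are obtained by passing back and forth between $AB$ and $B$ and taking matrix means along the way. Analytic continuation in their parameters recovers the moments, and the moments determine a channel.

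### 1.2 Notation

All systems are finite dimensional and entropies are in bits. We write $\mathbf u_A=I_A/|A|$, and $\mathbf u^{(k)}$ for a uniform state of dimension $k$ held by Alice. The maximally entangled state of Schmidt rank $k$ is $\Phi^{(k)}$. The algebra of operators on $A$ is $\mathfrak L(A)$. Factors of $I_A$ are often omitted, and
$$\mathcal D(X):=\mathbf u_A\otimes\operatorname{Tr}_A X .$$
We always replace $B$ by the support of $\rho_B$, so that $\rho_B$ is invertible. This replacement can be made and undone by channels acting on $B$ alone.

## 2 Conditional entropy and conditional moments

### 2.1 Conditional entropy

We recall the definitions of [1]. A channel $\mathcal N_{AB\to AB'}$ is *conditionally unital* if it preserves the form $\mathbf u_A\otimes\tau$, that is, if $\mathcal{ND}=\mathcal{DND}$. It is *semi-causal* if it does not signal from $A$ to $B'$, that is, if $\mathcal{DN}=\mathcal{DND}$. It is *conditionally mixing* if it has both properties, which amounts to (see also [5])
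$$\mathcal{ND}=\mathcal{DN}.\tag{1}$$

We write $\rho_{AB}\succ_A\sigma_{A'B'}$ if a conditionally mixing channel takes $\rho$ to $\sigma$ after $A$ and $A'$ are embedded isometrically in a common system. The *relaxed* order $\succ^A$ is defined in the same way with conditionally unital channels. We write $\rho\sim\sigma$ if $\rho\succ_A\sigma$ and $\sigma\succ_A\rho$.

**Definition 1 (Conditional entropy [1]).** A conditional entropy is a real function $\mathbf H(\rho)=\mathbf H(A|B)_\rho$ on all bipartite states, normalized by $\mathbf H(\mathbf u^{(2)})=1$, with the following properties.

1. Monotonicity: $\rho\succ_A\sigma$ implies $\mathbf H(\rho)\le\mathbf H(\sigma)$.
2. Additivity: $\mathbf H(\rho\otimes\sigma)=\mathbf H(\rho)+\mathbf H(\sigma)$.

Continuity is not assumed. We use two results of [1]. Every conditional entropy satisfies $\mathbf H(\Phi^{(k)})=-\log_2k$. Every normalized relative entropy $\mathbf D$ gives a conditional entropy
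$$\log_2|A|-\mathbf D(\rho_{AB}\|\mathbf u_A\otimes\rho_B).\tag{2}$$
In particular, the von Neumann conditional entropy $H$ is one.

### 2.2 Conditional moments

**Definition 2 (Words and moments).** A *word* is an expression $w(\rho)\in\mathfrak L(B)$ obtained from $I_B$ by finitely many products and operations
$$(w_1,\dots,w_{k-1})\mapsto\operatorname{Tr}_A[\rho\,w_1\,\rho\cdots w_{k-1}\,\rho],\qquad k\ge1,\tag{3}$$
where $\rho=\rho_{AB}$ appears $k$ times. Its length $|w|$ is the total number of occurrences of $\rho$. The associated *conditional moment* is
$$m_w(\rho):=\operatorname{Tr}\big[\rho_B^{\,1-|w|}\,w(\rho)\big].\tag{4}$$

Grouping the occurrences of $\rho$ that belong to the same partial trace identifies words of length $n$ with non-crossing partitions of $\{1,\dots,n\}$. For example, $\{1,4\},\{2,3\}$ corresponds to $\operatorname{Tr}_A[\rho\,(\operatorname{Tr}_A\rho^2)\,\rho]$. Such nested expressions are familiar from operator-valued free probability [8]. When $B$ is trivial, the moments are products of the power sums $\operatorname{Tr}\rho^k$.

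The moments contain more information than all the entropies (2). Let $|A|=4$. In one state, $B$ is a fair bit, and $A$ is uniform on two or on four points according to its value. In another, $B$ is trivial and $A$ has distribution $(\frac12,\frac14,\frac14,0)$. In both cases the likelihood ratio of $\rho_{AB}$ to $\mathbf u_A\otimes\rho_B$ takes the values $2,1,0$, with probabilities $\frac14,\frac12,\frac14$ under the latter state. So the two pairs are interconvertible and all entropies (2) agree. Yet the moments of $(\operatorname{Tr}_A\rho^2)^2$ are $5/32$ and $9/64$.

## 3 Main result: Equal conditional entropies imply reversibility

The following theorem is proved in Appendix B.

**Theorem 1.** *For finite-dimensional states $\rho_{AB}$ and $\sigma_{A'B'}$, the following are equivalent.*

1. *$\mathbf H(A|B)_\rho=\mathbf H(A'|B')_\sigma$ for every conditional entropy $\mathbf H$.*
2. *$m_w(\rho)=m_w(\sigma)$ for every word $w$.*
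3. *$\rho\sim\sigma$.*
4. *$\rho\succ^A\sigma$ and $\sigma\succ^A\rho$.*

Petz's recovery theorem [9] also deduces reversibility from an equality of entropies, but it starts from a channel in one direction. Condition 1 supplies no channel at all.

The first consequence is that two-way conversion gains nothing from catalysts, many copies, or a vanishing rate of extra noise.

**Corollary 1.** *Suppose that for every $\varepsilon>0$ there are positive integers $n$ and $k\le2^{\varepsilon n}$, and a bipartite state $\tau$, such that*
$$\rho^{\otimes n}\otimes\tau\succ_A\sigma^{\otimes n}\otimes\tau\otimes\mathbf u^{(k)} .$$
*Suppose that the same is true with $\rho$ and $\sigma$ exchanged. Then $\rho\sim\sigma$.*

**Proof.** The postulates give $|\mathbf H(\rho)-\mathbf H(\sigma)|\le\varepsilon$ for all $\mathbf H$ and all $\varepsilon$. ∎

The next three corollaries are proved in Appendix C. The first determines how far the example in the introduction extends.

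**Corollary 2.** *There are a classical state $p_{XY}$ and an integer $k$ with $\rho_{AB}\sim p_{XY}\otimes\Phi^{(k)}$ if and only if*
$$[\rho_{AB},\,I_A\otimes\operatorname{Tr}_A(\rho_{AB}^n)]=0\quad\text{for all }n\ge1.\tag{5}$$
*Moreover, all conditional entropies take one common value at $\rho$ if and only if $\rho\sim\mathbf u^{(m)}\otimes\Phi^{(k)}$ for some $m,k$. That value is $\log_2(m/k)$.*

Under (5), every conditional entropy equals $\mathbf H(X|Y)_p-\log_2k$, so the classical characterization [3] applies to it. This covers all Bell-diagonal, Werner, and isotropic states. Typical states behave in the opposite way.

**Corollary 3.** *Suppose that the ratios $p_i/p_j$, $i\ne j$, of the eigenvalues of $\rho_B>0$ are pairwise distinct. Suppose also that no off-diagonal entry of $\operatorname{Tr}_A\rho^2$ vanishes in the eigenbasis of $\rho_B$. Then every state on the same systems $AB$ with the same conditional entropies as $\rho$ is related to $\rho$ by local unitaries. If $|A|,|B|\ge2$, the hypotheses hold for almost every state.*

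For such a state, Bob's uncertainty about Alice, measured in all ways, therefore fixes their entanglement and also Alice's uncertainty about Bob.

Between the two extremes we meet a standard notion from graph theory. For a connected simple graph $\Gamma$ with $e\ge1$ edges, let
$$\rho^\Gamma_{AB}:=\frac1{2e}\sum_c|\chi_c\rangle\langle\chi_c|,\qquad|\chi_c\rangle:=\sum_{b\text{ adjacent to }c}|b,c\rangle_A|b\rangle_B .$$
Two graphs are *fractionally isomorphic* if a doubly stochastic matrix intertwines their adjacency matrices. Equivalently, the colour refinement algorithm does not distinguish them [10].

**Corollary 4.** *Let $\Gamma,\Gamma'$ be connected graphs with the same numbers of vertices and edges. Then $\rho^\Gamma$ and $\rho^{\Gamma'}$ have the same conditional entropies if and only if the graphs are fractionally isomorphic.*

Finally, moments can be non-real. This gives a conditional version of the obstruction found in [6].

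**Corollary 5.** *There are a two-qubit state $\rho$ and conditional entropies $\mathbf H_1,\mathbf H_2$ such that $\mathbf H_1(\rho)>\mathbf H_1(\bar\rho)$ and $\mathbf H_2(\rho)<\mathbf H_2(\bar\rho)$, where $\bar\rho$ is the complex conjugate of $\rho$.*

**Proof.** Let $\rho$ have nonzero eigenvalues $\lambda_j=\frac12,\frac13,\frac16$, with eigenvectors
$$|00\rangle,\qquad\tfrac1{\sqrt3}(|01\rangle+|10\rangle+|11\rangle),\qquad\tfrac1{\sqrt3}(|01\rangle+\omega|10\rangle+\omega^2|11\rangle),$$
where $\omega=e^{2\pi i/3}$. Let $\beta_j$ be their marginals on $B$, so that $w_n:=\operatorname{Tr}_A\rho^n=\sum_j\lambda_j^n\beta_j$. The form $\operatorname{Im}\operatorname{Tr}[XYZ]$ is alternating on Hermitian matrices. Hence
$$\operatorname{Im}\operatorname{Tr}[w_1w_2w_3]=\det(\lambda_j^n)_{n,j=1}^3\cdot\operatorname{Im}\operatorname{Tr}[\beta_1\beta_2\beta_3].$$
This is nonzero, since $\operatorname{Tr}[\beta_1\beta_2\beta_3]=(1+\omega)/9$. In particular $\rho_B=w_1$ is not scalar, so $\rho_B^{-4}=aI+bw_1$ with real $a$ and real $b\ne0$. Thus $m_{w_2w_3}(\rho)$ is not real, and it differs from $m_{w_2w_3}(\bar\rho)$. By Theorem 1, some $\mathbf H$ separates the two states. The conditional entropy $\tau\mapsto\mathbf H(\bar\tau)$ separates them in the opposite order. ∎

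So neither state conditionally majorizes the other, even with catalysts and many copies. The entropies of [4] are invariant under conjugation and see neither obstruction.

## 4 Conditional entropy from matrix means

We need two operations on positive definite matrices. The first is the weighted geometric mean
$$F\#_tG:=F^{1/2}(F^{-1/2}GF^{-1/2})^tF^{1/2},\qquad t\in\mathbb R,$$
with $\#:=\#_{1/2}$. Note that $F\#G=G\#F$, $I\#_tG=G^t$, and $F\#_2G=GF^{-1}G$.

The second uses spectral factorization [11, 12]. Every smooth positive definite matrix function $P(\theta)$ on the circle can be written as $g(e^{i\theta})g(e^{i\theta})^\dagger$, where $g$ is continuous and invertible on the closed unit disc and holomorphic inside. Set
$$\Sigma[P]:=g(0)g(0)^\dagger .$$
This is the mean arising in complex interpolation of families of Hilbert spaces [13]. If $\operatorname{Toep}(f)=(\hat f_{j-k})_{j,k\ge0}$ denotes the block Toeplitz operator of $f$, then $\operatorname{Toep}(P^{-1})^{-1}=\operatorname{Toep}(g)\operatorname{Toep}(g)^\dagger$. Therefore
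$$\Sigma[P]=\big(\operatorname{Toep}(P^{-1})^{-1}\big)_{00}.\tag{6}$$
So $\Sigma[P]$ does not depend on the choice of $g$, and it is real analytic in $P$ for the supremum norm.

Given $\rho_{AB}$, let $S$ be its support and $W:S\to AB$ the inclusion.

**Definition 3 (Formulas).** A *formula* $F$ assigns to each state $\rho$ a positive definite operator $F(\rho)$ on $B$ (type $B$) or on $S$ (type $S$). It carries a real *degree* $s_F$. Formulas are built in finitely many steps by these rules.

- **(F0)** $I_B$ has type $B$ and degree $0$. The state $\rho$ has type $S$ and degree $1$.
- **(F1)** If $F$ has type $S$, then $\operatorname{Tr}_A[WFW^\dagger]$ has type $B$. If $F$ has type $B$, then $(W^\dagger(I_A\otimes F^{-1})W)^{-1}$ has type $S$. The degree is unchanged.
- **(F2)** If $F,G$ have the same type and $t\in\mathbb R$, then $F\#_tG$ has that type and degree $(1-t)s_F+ts_G$.
- **(F3)** If $F,G$ have the same type and $a,c\in\mathbb R$, then
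$$F\star_{a,c}G:=\Sigma\big[\theta\mapsto F^{a+c\cos\theta}\,\#\,G^{a+c\sin\theta}\big]$$
has that type and degree $a(s_F+s_G)/2$.

A formula is *admissible* if $0\le t\le1$ in every use of (F2), and $|c|\le\min\{a,1-a\}$ in every use of (F3).

The rules produce $I_S$, $\rho_B$, and all real powers of formulas. Admissible formulas have degree in $[0,1]$.

**Theorem 2.** *Let $F$ be an admissible formula of type $B$ and degree $s>0$, and let*
$$Q_F(\rho):=\operatorname{Tr}\big[F(\rho)^{1/s}\big].$$
*Then $\log_2Q_F$ satisfies monotonicity and additivity. Consequently $\kappa:=\log_2Q_F(\mathbf u^{(2)})\ge0$, and $(H+\log_2Q_F)/(1+\kappa)$ is a conditional entropy.*

The proof is in Appendix A. The formula $F=\operatorname{Tr}_A\rho^s$ with $0<s<1$ gives a multiple of the optimized Petz conditional entropy. Iterated geometric means have been used to construct monotones before [7, 14], and so has complex interpolation [15]. The rule specific to conditioning is (F1). Its validity uses both halves of the definition of a conditionally mixing channel.

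## 5 Conclusion

In finite dimensions, the conditional entropies of [1] form a complete invariant for reversible conditional mixing. The conditional moments (4) play the role that the spectrum plays without side information.

Two questions remain open here. The entropies of Theorem 2 may be discontinuous where ranks change, and we do not know whether continuous conditional entropies already separate the equivalence classes. Also, although $\succ^A$ and $\succ_A$ have the same equivalence classes, we do not know whether the entropies that are monotone under $\succ^A$ suffice to separate them.

## Appendix A: Proof of Theorem 2

Every rule in Definition 3 respects tensor products. For (F3), this holds because a tensor product of spectral factors is a spectral factor. Hence $Q_F$ is multiplicative. It is also invariant under isometries on $A$. It remains to prove $Q_F(\rho)\le Q_F(\sigma)$ when $\sigma=\mathcal N(\rho)$ and $\mathcal N$ is conditionally mixing. Throughout this appendix, primed objects refer to $\sigma$.

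### A.1 Kraus operators of conditionally mixing channels

By (1), there is a channel $\mathcal N_B$ from $B$ to $B'$ such that
$$\operatorname{Tr}_A\mathcal N(X)=\mathcal N_B(\operatorname{Tr}_AX),\qquad\mathcal N(I_A\otimes Y)=I_A\otimes\mathcal N_B(Y).\tag{7}$$
Let $(U_r)$ be linearly independent Kraus operators for $\mathcal N_B$, and let $(N_e)$ be Kraus operators for $\mathcal N$.

**Lemma 1.** *There are operators $V_{er}$ on $A$ such that*
$$N_e=\sum_rV_{er}\otimes U_r,\qquad\sum_eV_{er}^\dagger V_{er'}=\sum_eV_{er}V_{er'}^\dagger=\delta_{rr'}I_A .\tag{8}$$

**Proof.** Any Kraus family of a completely positive map is obtained from a linearly independent one by a unique coefficient matrix, and this matrix is an isometry. By the first identity in (7), the families $(\langle a'|N_e)$ and $(\langle a|\otimes U_r)$ represent the same map. This gives the expansion of $N_e$ and the first orthogonality relation. By the second identity, $(N_e|a\rangle)$ and $(|a'\rangle\otimes U_r)$ represent the same map. The coefficients are again $\langle a'|V_{er}|a\rangle$, which gives the second relation. ∎

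Since $\mathcal N(\rho)=\sigma$, each $N_e$ maps $S$ into $S'$. Define $K_e:S\to S'$ by $N_eW=W'K_e$.

### A.2 An interpolated bound

For a finite tuple $T=(T_j)$ of operators between two Hilbert spaces, put
$$\|T\|_{\rm col}^2=\Big\|\sum_jT_j^\dagger T_j\Big\|,\qquad\|T\|_{\rm row}^2=\Big\|\sum_jT_jT_j^\dagger\Big\| .$$
Call a linear map between spaces of tuples a *bicontraction* if it increases neither norm. Multiplying every entry on the left and on the right by fixed contractions is a bicontraction. So is
$$T\mapsto\Big(\sum_kX_{jk}\otimes T_k\Big)_j,\tag{9}$$
provided that the block matrix $[X_{jk}]$ and its block transpose are both contractions. Indeed, the output column is $[X_{jk}\otimes I]$ times the column $(I\otimes T_k)$, and the output row is the row $(I\otimes T_k)$ times the block transpose. By (8), this applies to $[V_{er}]$, to its block transpose, and to their complex conjugates.

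For $s\in[0,1]$, define
$$\|T\|_s:=\sup_{\Lambda,\alpha,\beta}\Big(\sum_j\big\|\alpha^{s/2}\Lambda(T)_j\,\beta^{(1-s)/2}\big\|_2^2\Big)^{1/2}.$$
Here $\Lambda$ ranges over bicontractions into any space of tuples, $\alpha$ and $\beta$ range over invertible density operators, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The definition is modeled on Pisier's interpolation between row and column spaces [16]. It follows directly that $\|T\|_0\le\|T\|_{\rm col}$, that $\|T\|_1\le\|T\|_{\rm row}$, and that bicontractions do not increase $\|\cdot\|_s$.

**Lemma 2.** *Let $\Omega$ be the unit disc or the strip $0<\operatorname{Re}z<1$. Let $T(z)$ and $s(z)$ be continuous on $\bar\Omega$ and holomorphic inside, with $T$ bounded and $0\le\operatorname{Re}s\le1$. If $\|T(z)\|_{\operatorname{Re}s(z)}\le1$ on the boundary, then the same holds in $\Omega$.*

**Proof.** Fix $\Lambda,\alpha,\beta$. The tuple $\big(\alpha^{s(z)/2}\Lambda(T(z))_j\beta^{(1-s(z))/2}\big)_j$ is bounded and holomorphic. Its Hilbert–Schmidt norm is unchanged when $s(z)$ is replaced by $\operatorname{Re}s(z)$. Apply the maximum principle for bounded holomorphic functions. ∎

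For a formula $F$, write $F=F(\rho)$ and $F'=F(\sigma)$. According to its type, set
$$T^F:=\big(F'^{-1/2}U_rF^{1/2}\big)_r\quad\text{or}\quad T^F:=\big(F'^{-1/2}K_eF^{1/2}\big)_e .$$

**Lemma 3.** *Every admissible formula satisfies $\|T^F\|_{s_F}\le1$.*

**Proof.** We use induction on the construction.

*(F0).* For $I_B$ the column norm is $1$, since $\sum_rU_r^\dagger U_r=I$. For $\rho$ the row norm is $1$, since $\sum_eK_e\rho K_e^\dagger=\sigma$.

*(F1), from $B$ to $S$.* Let $G=(W^\dagger(I\otimes F^{-1})W)^{-1}$. Then $J:=(I\otimes F^{-1/2})WG^{1/2}$ is an isometry, and
$$J'T^G_e=(I\otimes F'^{-1/2})N_eWG^{1/2}=\sum_r(V_{er}\otimes T_r^F)J .$$
Multiplying by $J'^\dagger$ expresses $T^G$ as a bicontraction applied to $T^F$.

*(F1), from $S$ to $B$.* Let $G=\operatorname{Tr}_A[WFW^\dagger]$. Put $W_a=(\langle a|\otimes I)W$ and $R_a=G^{-1/2}W_aF^{1/2}$. Then $\sum_aR_aR_a^\dagger=I$, so $R:=\sum_a\langle a|\otimes R_a$ is a contraction. By (8), $I\otimes U_r=\sum_e(V_{er}^\dagger\otimes I)N_e$. Hence
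$$U_rW_a=\sum_{e,a'}\overline{\langle a'|V_{er}|a\rangle}\;W'_{a'}K_e,\qquad T_r^GR_a=\sum_{e,a'}\overline{\langle a'|V_{er}|a\rangle}\;R'_{a'}T_e^F .$$
Multiplying the second identity by $R_a^\dagger$ and summing over $a$ gives
$$T_r^G=R'\Big(\sum_e\bar V_{er}\otimes T_e^F\Big)R^\dagger .$$
This is again a bicontraction applied to $T^F$.

For the last two rules, let $(M_j)$ denote the Kraus family of the relevant type. If a formula has values $E=gg^\dagger$ and $E'=g'g'^\dagger$, then $(g'^{-1}M_jg)_j$ differs from $T^E$ only by unitaries on the left and right.

*(F2).* On the strip, put $g(z)=F^{1/2}(F^{-1/2}GF^{-1/2})^{z/2}$, so that $g(z)g(z)^\dagger=F\#_{\operatorname{Re}z}G$. Apply Lemma 2 to
$$T(z)=\big(g'(z)^{-1}M_j\,g(z)\big)_j,\qquad s(z)=(1-z)s_F+zs_G,$$
and evaluate at $z=t$.

*(F3).* By the previous step, the bound holds for each formula $F^{a+c\cos\theta}\#G^{a+c\sin\theta}$. Its degree is $\operatorname{Re}s(e^{i\theta})$, where
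$$s(z)=\tfrac a2(s_F+s_G)+\tfrac c2(s_F-is_G)z .$$
Let $g,g'$ be the spectral factors for the two states, and define $T(z)$ as before. Apply Lemma 2 on the disc and evaluate at $z=0$. ∎

Now let $F$ be as in Theorem 2, with $Q=Q_F(\rho)$ and $Q'=Q_F(\sigma)$. Choose $\Lambda=\mathrm{id}$, $\alpha=F'^{1/s}/Q'$, and $\beta=F^{1/s}/Q$. Lemma 3 gives
$$1\ge Q'^{-s}Q^{s-1}\sum_r\big\|U_rF^{1/(2s)}\big\|_2^2=(Q/Q')^s .$$
Thus $Q\le Q'$. Finally, $\kappa\ge0$ because the one-dimensional state has $Q_F=1$ and majorizes $\mathbf u^{(2)}$. ∎

## Appendix B: Proof of Theorem 1

The implications $3\Rightarrow1$ and $3\Rightarrow4$ follow from the definitions. We prove $1\Rightarrow2$, $2\Rightarrow3$, and $4\Rightarrow3$.

### B.1 Entropies determine moments

**Lemma 4.** *Under condition 1, $\operatorname{Tr}G(\rho)=\operatorname{Tr}G(\sigma)$ for every formula $G$ of type $B$ and degree $1$, admissible or not.*

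**Proof.** By Theorem 2, $Q_F(\rho)=Q_F(\sigma)$ for every admissible $F$ of type $B$ and positive degree.

Fix any formula of type $B$, and let its real parameters vary as a vector $v\in\mathbb R^l$. The resulting formula $F_v$ has polynomial degree $s(v)$. Its values at $\rho$ and $\sigma$ are real analytic in $v$, by (6). It is admissible for $v$ in a nonempty open set.

The formula $F_v\#\rho_B^b$ has degree $(s(v)+b)/2$. The difference of its $Q$-values at $\rho$ and $\sigma$ is real analytic on the connected open set $\{(v,b):s(v)+b>0\}$. It vanishes for admissible $v$ and $0<b<1$, so it vanishes on the whole set.

Apply this with $F_v=\rho_B\#_2G$, which has degree $1$, and with $b=1$. Then $F_v\#\rho_B=G$. ∎

For each type, let $\mathcal L_s$ be the complex span of the operators $F(\rho)\oplus F(\sigma)$, over all formulas of that type and of degree $s$.

**Lemma 5.** *For each type, $\mathcal L_s\mathcal L_{s'}\subseteq\mathcal L_{s+s'}$.*

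**Proof.** Let $\mathcal P_s\subseteq\mathcal L_s$ be the closure of the spanning set within the positive definite operators. Let $\mathfrak p_s$ be the set of natural logarithms of its elements. By continuity, (F2) and (F3) apply to the sets $\mathcal P_s$ with the same rules for degrees.

Let $X\in\mathfrak p_s$ and $Y\in\mathfrak p_{s'}$. Taking powers gives $tX\in\mathfrak p_{ts}$ for real $t$. Next,
$$\ln\big(e^{2\varepsilon X}\#e^{2\varepsilon Y}\big)=\varepsilon(X+Y)+O(\varepsilon^3),\tag{10}$$
uniformly for bounded $X,Y$. There is no quadratic term because $F^{-1}\#G^{-1}=(F\#G)^{-1}$ makes the left side odd in $\varepsilon$. Dividing by $\varepsilon$ and taking the limit gives $X+Y\in\mathfrak p_{s+s'}$. In particular, $\mathfrak p_0$ is a real vector space.

By (10), the boundary function defining $e^X\star_{0,2\varepsilon}e^Y$ is $e^{\varepsilon Z(\theta)}+O(\varepsilon^3)$, where
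$$Z(\theta)=Ce^{i\theta}+C^\dagger e^{-i\theta},\qquad C=\tfrac12(X-iY).$$
Expanding (6) gives
$$\begin{aligned}e^X\star_{0,2\varepsilon}e^Y&=I+\varepsilon^2\big(\operatorname{Toep}(Z)^2-\tfrac12\operatorname{Toep}(Z^2)\big)_{00}+O(\varepsilon^3)\\&=I+\tfrac{\varepsilon^2}2[C^\dagger,C]+O(\varepsilon^3)=I-\tfrac{i\varepsilon^2}4[X,Y]+O(\varepsilon^3).\end{aligned}$$
This element has degree $0$, so $i[X,Y]\in\mathfrak p_0$. Iterating and summing the commutator series shows that $e^{itX}Ye^{-itX}\in Y+\mathfrak p_0\subseteq\mathfrak p_{s'}$ for real $t$.

For $P\in\mathcal P_{s'}$ we also have $e^{X/2}Pe^{X/2}=P^{-1}\#_2e^{X/2}\in\mathcal P_{s+s'}$. Combining the two facts,
$$e^{(1/2+it)X}\,e^Y\,e^{(1/2-it)X}\in\mathcal L_{s+s'}\qquad(t\in\mathbb R).$$
The left side is entire in $t$, so it lies in this subspace for all complex $t$. At $t=-i/2$ it equals $e^Xe^Y$. ∎

By (F1), the partial trace maps $\mathcal L_s$ of type $S$ into $\mathcal L_s$ of type $B$. The linear map $Y\mapsto W^\dagger(I\otimes Y)W$ does the reverse, because on formulas it is (F1) preceded and followed by inversion.

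Lemma 5 and induction on (3) now show that $w(\rho)\oplus w(\sigma)\in\mathcal L_{|w|}$ for every word. Hence
$$\rho_B^{1-|w|}w(\rho)\oplus\sigma_{B'}^{1-|w|}w(\sigma)\in\mathcal L_1 .$$
By Lemma 4, the two summands have the same trace. This proves $1\Rightarrow2$.

### B.2 Moments determine a channel

This step follows the pattern of the theory of sufficient subalgebras [9], with the added requirement of invariance under $\mathcal D$.

Embed $A$ and $A'$ in a common system, again called $A$. This does not change the moments. In $\mathfrak L(AB)\oplus\mathfrak L(AB')$, put $x=\rho\oplus\sigma$ and $y=\rho_B\oplus\sigma_{B'}$. A *monomial* is a product of factors $x$ and $w(\rho)\oplus w(\sigma)$. Its length is the total number of occurrences of the state. Let
$$\mathcal A:=\operatorname{span}\{qy^{-n}:q\text{ is a monomial of length }n\ge0\}.$$

The map $\Delta(a)=yay^{-1}$ preserves $\mathcal A$, because $y$ is a word of length one. It is diagonalizable with positive eigenvalues. So each complex power $\Delta^z$ is a polynomial in $\Delta$ and also preserves $\mathcal A$. The identities
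$$qy^{-n}a=q\,\Delta^{-n}(a)\,y^{-n},\qquad(qy^{-n})^\dagger=\Delta^{-n}(q^\dagger y^{-n})$$
then show that $\mathcal A$ is a unital $*$-algebra. The map $\mathcal D$ sends a monomial to a scalar multiple of a word of the same length, so it preserves $\mathcal A$ too.

Define faithful states
$$\varphi_1(a)=\operatorname{Tr}[(\mathbf u_A\otimes\rho_B)a],\qquad\varphi_2(a)=\operatorname{Tr}[(\mathbf u_A\otimes\sigma_{B'})a].$$
Both are invariant under $\mathcal D$, and their values on $wy^{-|w|}$ are the moments (4). Condition 2 therefore gives $\varphi_1(a_1)=\varphi_2(a_2)$ for all $a=a_1\oplus a_2\in\mathcal A$. Applying this to $a^\dagger a$ shows that $a_1=0$ if and only if $a_2=0$.

Let $\mathcal A_1,\mathcal A_2$ be the two components of $\mathcal A$. The map $\iota:a_2\mapsto a_1$ is thus a $*$-isomorphism from $\mathcal A_2$ onto $\mathcal A_1$, and
$$\iota\mathcal D=\mathcal D\iota,\qquad\varphi_1\circ\iota=\varphi_2,\qquad\iota(c_2)=c_1,\tag{11}$$
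where $c_1=\rho\rho_B^{-1}$ and $c_2=\sigma\sigma_{B'}^{-1}$.

We use Takesaki's theorem [17] in the following form. Suppose that a unital $*$-subalgebra of a matrix algebra is invariant under conjugation by $\gamma^{it}$ for all real $t$, where $\gamma$ is an invertible state. Then the orthogonal projection onto it, for the inner product $\operatorname{Tr}[\gamma a^\dagger b]$, is unital and completely positive.

This applies to $\mathcal A_2$ and $\gamma=\mathbf u_A\otimes\sigma_{B'}$. Call the projection $\mathcal E$. The map $\mathcal D$ is an orthogonal projection for the same inner product and preserves $\mathcal A_2$, so it commutes with $\mathcal E$.

Let $\mathcal N$ be the channel with adjoint $\iota\circ\mathcal E$. It satisfies (1). For every $Z$, (11) gives
$$\operatorname{Tr}[\mathcal N(\rho)Z]=|A|\,\varphi_1\big(c_1^\dagger\,\iota\mathcal E(Z)\big)=|A|\,\varphi_2\big(c_2^\dagger\,\mathcal E(Z)\big)=|A|\,\varphi_2(c_2^\dagger Z)=\operatorname{Tr}[\sigma Z].$$
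Hence $\rho\succ_A\sigma$. Exchanging the two states completes the proof of $2\Rightarrow3$.

### B.3 Reversible conversions need not signal

Assume condition 4. After tensoring with identity channels and applying unitaries on Alice's side, we may take both conversions to use the same system $A$. So let $\mathcal N$ and $\mathcal M$ be conditionally unital, with $\mathcal N(\rho)=\sigma$ and $\mathcal M(\sigma)=\rho$.

Let $\mathcal R$ and $\mathcal R'$ be the Cesàro limits of the powers of $\mathcal{MN}$ and $\mathcal{NM}$. They are idempotent conditionally unital channels fixing $\rho$ and $\sigma$, respectively. They satisfy $\mathcal{NR}=\mathcal R'\mathcal N$ and $\mathcal{MR}'=\mathcal{RM}$.

Put $\gamma=\mathcal R(\mathbf u_A\otimes\rho_B)$ and $\gamma'=\mathcal N(\gamma)$, so that $\mathcal M(\gamma')=\gamma$. Both states have the form $\mathbf u_A\otimes\tau$. Since $\rho\le\lambda\,\mathbf u_A\otimes\rho_B$ for some $\lambda$, we have $\rho\le\lambda\gamma$ and $\sigma\le\lambda\gamma'$. Taking partial traces shows that $\gamma$ and $\gamma'$ are invertible.

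Use the inner product $\operatorname{Tr}[X^\dagger\gamma^{-1/2}Z\gamma^{-1/2}]$ and its analogue for $\gamma'$. A channel that carries the input reference state to the output reference state is a contraction for these inner products [18]. So the idempotent channels $\mathcal R,\mathcal R',\mathcal D$ are orthogonal projections.

Let $\mathcal K=\mathcal{NR}$ and $\mathcal K'=\mathcal{MR}'$. These are mutually inverse contractions between the ranges of $\mathcal R$ and $\mathcal R'$, and they vanish on the orthogonal complements. They are therefore adjoint to each other. Conditional unitality gives $\mathcal{KD}=\mathcal{DKD}$ and $\mathcal K'\mathcal D=\mathcal{DK}'\mathcal D$. The adjoint of the second identity is $\mathcal{DK}=\mathcal{DKD}$. Thus $\mathcal K$ satisfies (1), and so does $\mathcal K'$. They exchange $\rho$ and $\sigma$, which proves $4\Rightarrow3$. ∎

## Appendix C: Proofs of the corollaries

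### C.1 Proof of Corollary 2

Assume (5), and write $w_n=\operatorname{Tr}_A\rho^n$. The $w_n$ commute with $\rho$, hence with each other. Let $B=\bigoplus_jB_j$ be the decomposition into their joint eigenspaces, and let $q_j$ be the weight of $\rho_B$ on $B_j$.

On $AB_j$, write the spectral decomposition $\rho\rho_B^{-1}=\sum_i\lambda_{ij}P_{ij}$, with distinct $\lambda_{ij}>0$. Every $w_n$ is scalar on $B_j$. Inverting a Vandermonde matrix gives $\operatorname{Tr}_AP_{ij}=r_{ij}I_{B_j}$, where $r_{ij}=\operatorname{rank}P_{ij}/|B_j|$ is rational and $\sum_ir_{ij}\lambda_{ij}=1$. A word whose partition has blocks of sizes $n_1,\dots,n_l$ equals $w_{n_1}\cdots w_{n_l}$. Its moment is
$$\sum_jq_j\prod_{b=1}^l\Big(\sum_ir_{ij}\lambda_{ij}^{n_b}\Big).\tag{12}$$

Let $k$ be a common denominator of the $r_{ij}$. Define $p_{XY}$ by $p(j)=q_j$, with $p(\cdot|j)$ taking the value $\lambda_{ij}/k$ exactly $kr_{ij}$ times. The moments of $p\otimes\Phi^{(k)}$ are also given by (12), so Theorem 1 applies.

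Conversely, let $\rho\sim\sigma=p\otimes\Phi^{(k)}$. In Appendix B.2, the algebra $\mathcal A_2$ is then commutative and $c_2$ is Hermitian. The same must hold for $\mathcal A_1$ and $c_1$. So $\rho$ commutes with $\rho_B$, and therefore $w_n$ does too. Also $c_1$ commutes with $w_n\rho_B^{-n}$. Together these give (5).

For the last assertion, suppose that all conditional entropies equal $-\log_2\lambda$ at $\rho$. Let $\Pi$ project onto the support of $\rho$. Applying (2) to the max-relative entropy and to the Petz divergence of order zero gives
$$\rho\le\lambda\,I_A\otimes\rho_B,\qquad\lambda\operatorname{Tr}[\Pi(I_A\otimes\rho_B)]=1 .$$
The positive operator $\lambda I_A\otimes\rho_B-\rho$ therefore annihilates $\Pi$, so $\rho=\lambda\rho_B\Pi$. It follows that $\Pi$ commutes with $\rho_B$ and that $\operatorname{Tr}_A\Pi=I_B/\lambda$. Hence $w_n=\lambda^{n-1}\rho_B^n$, and $1/\lambda=m/k$ is rational. The moments (12) become $\prod_b\lambda^{n_b-1}$, which are those of $\mathbf u^{(m)}\otimes\Phi^{(k)}$. The converse follows from additivity and [1]. ∎

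### C.2 Proof of Corollary 3

Let $\sigma_{AB}$ have the same conditional entropies as $\rho$, and use the notation of Appendix B.2. The algebra $\mathcal A_1$ contains $(\operatorname{Tr}_A\rho^2)\rho_B^{-2}$ and each of its spectral components under $\Delta$. By hypothesis, these include nonzero multiples of all $|i\rangle\langle j|$ with $i\ne j$. So $\mathcal A_1\supseteq I_A\otimes\mathfrak L(B)$.

Since $\iota^{-1}$ commutes with $\mathcal D$, it embeds $\mathfrak L(B)$ unitally into the operators on the support of $\sigma_B$. Thus $\sigma_B$ is invertible and the embedding is a unitary conjugation. After rotating $\sigma$ on $B$, we may assume that it is the identity. Then (11) gives $\sigma_B=\rho_B$.

A $*$-algebra containing $I_A\otimes\mathfrak L(B)$ has the form $\mathcal C\otimes\mathfrak L(B)$. Hence $\iota=\iota_0\otimes\mathrm{id}$, where $\iota_0$ is an isomorphism between unital $*$-subalgebras of $\mathfrak L(A)$. By (11), $\iota_0$ preserves the trace, so it is a unitary conjugation. Finally, $\iota(\sigma)=\iota(c_2)\rho_B=\rho$.

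It remains to show that the hypotheses are generic. Put $d=|B|$. By the Vandermonde determinant, they hold exactly when the operators
$$\rho_B^l\,[\rho_B,\operatorname{Tr}_A\rho^2]\,\rho_B^{-l},\qquad0\le l<d(d-1),$$
are linearly independent. Their Gram determinant is a rational function of $\rho$, so one example suffices. Take
$$\rho=|0\rangle\langle0|\otimes(\tau/2+\varepsilon J)+|1\rangle\langle1|\otimes(\tau/2-\varepsilon J),$$
where $\tau$ is an invertible diagonal state with distinct eigenvalue ratios, $J$ is the all-ones matrix, and $\varepsilon>0$ is small. Then $\rho_B=\tau$ and $\operatorname{Tr}_A\rho^2=\tau^2/2+2\varepsilon^2dJ$. ∎

### C.3 Proof of Corollary 4

Let $\mathsf A$ be the adjacency matrix, and identify functions on the vertices with diagonal operators on $B$. Since $\langle\chi_c|f|\chi_{c'}\rangle=\delta_{cc'}(\mathsf Af)(c)$, the operation (3) becomes
$$(f_1,\dots,f_{k-1})\mapsto(2e)^{-k}\,\mathsf A\big((\mathsf Af_1)\cdots(\mathsf Af_{k-1})\big).$$

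For a rooted tree $\mathsf t$ with $|\mathsf t|$ edges, let $h_{\mathsf t}(b)$ count the homomorphisms $\mathsf t\to\Gamma$ that send the root to $b$. Multiplying such functions glues trees at their roots, and applying $\mathsf A$ attaches a new root. The words are therefore exactly the functions $(2e)^{-|\mathsf t|}h_{\mathsf t}$. The moments are
$$\mathbb E[\nu_{\mathsf t}(b)],\qquad\nu_{\mathsf t}(b):=h_{\mathsf t}(b)/\deg(b)^{|\mathsf t|},$$
where $b$ is drawn with probability $\deg(b)/2e$.

Two graphs are fractionally isomorphic if and only if every tree has the same number $\sum_bh_{\mathsf t}(b)$ of homomorphisms into both [10, 19]. We also use that a finitely supported measure is determined by its mixed moments, and that both families $(h_{\mathsf t})$ and $(\nu_{\mathsf t})$ are closed under products.

If the homomorphism counts agree, then the two graphs have the same multiset of sequences $(h_{\mathsf t}(b))_{\mathsf t}$. The degree is one entry of this sequence, so the conditional moments agree.

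Conversely, if the moments agree, then $\nu(b)=(\nu_{\mathsf t}(b))_{\mathsf t}$ has the same law for both graphs. Let $\lambda$ be the largest eigenvalue of $\mathsf A$, and let $\mathsf t_l$ be a path with $l$ edges, rooted at an end. Comparison with the positive Perron eigenvector gives
$$\lim_{l\to\infty}\nu_{\mathsf t_l}(b)^{1/l}=\lambda/\deg(b).$$
The mean of this limit is $\lambda n/2e$, where $n$ is the number of vertices. Hence the graphs have the same $\lambda$, and $\deg(b)$ is the same function of $\nu(b)$ in both. The counts
$$\sum_bh_{\mathsf t}(b)=2e\,\mathbb E\big[\nu_{\mathsf t}(b)\deg(b)^{|\mathsf t|-1}\big]$$
therefore agree. Theorem 1 completes the proof. ∎

**Remark.** No bound on the depth of nesting is enough for the entropies of Theorem 2 to separate all classes. On $\rho^\Gamma$, every formula is diagonal in the basis $|b\rangle$ or $|\chi_c\rangle$. If it has at most $k\ge1$ nested uses of (F1), each diagonal entry depends only on $e$ and on the ball of radius $k+1$ around the corresponding vertex.

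Attach two pendant vertices to a cycle of length $20k$, once at distance $10k$ and once at distance $10k-1$. The two graphs have the same multiset of such balls, so all these $Q_F$ agree. So does $H$, which vanishes on every $\rho^\Gamma$. However, the universal covering trees of the two graphs differ, whereas fractionally isomorphic connected graphs have isomorphic universal covers [10, 20]. By Corollary 4, some conditional entropy distinguishes the two states.
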